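# Group-Sparse Transfer Learning of Word Embeddings without Compatibility Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a language model moves to a new domain, most words keep their meaning and a few do not. Efficient methods that exploit this structure at a fast rate rely on a compatibility condition, which fails when the altered words compete mainly with one another. We show that softmax language models need no such condition. Given any pre-trained model with $d$ words and $r$-dimensional output embeddings, our polynomial-time algorithm predicts *every* text of length $n$ nearly as well as the best model obtained by altering $s$ of these embeddings. Its excess log-loss per word is $\widetilde O(Bsr^2/n)$, where $B$ bounds the size of each alteration. Nothing is assumed about word frequencies, dependence in the text, or correctness of the model. The dependence on $s$, $d$ and $n$ is optimal up to logarithms, and a variant is also optimal in $r$ when the altered words rarely dominate a context. In contrast, the group LASSO can have error of order $n^{-2/3}$ for every penalty level, even when $s=2$. We also obtain a fast rate for the nonconvex skip-gram model, in which input and output embeddings both change.

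*Key words:* word embeddings, transfer learning, group sparsity, softmax, online learning

## 1. Introduction

A model trained on general text will misjudge words such as "put" and "call" in financial documents. Retraining every embedding requires a domain corpus that grows with the vocabulary. Xu et al. (2021) observed that only a few words need retraining, so the difference between the domain (*gold*) and pre-trained (*proxy*) embedding matrices has few nonzero rows. They estimate this difference with a group-sparse penalty in a matrix sensing model. The gold sample size they need is logarithmic in the vocabulary size.

Their guarantee requires independent noise, a correctly specified model, and a quadratic compatibility condition. Their guarantee for local minima requires a further curvature condition. These requirements are hard to justify for text. Words are dependent, their frequencies span many orders of magnitude, and language models are trained with a softmax likelihood. Compatibility is especially doubtful. If "put" and "call" usually compete for the same position in a sentence, then moving both embeddings together has little effect on most of the corpus, although it matters in the remaining contexts.

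For general sparse regression, there is strong evidence that conditions of this kind are the price of efficient computation. It is therefore natural to expect that efficient transfer needs them too. Our main result shows that it does not. We give a polynomial-time algorithm whose total log-loss on any text exceeds that of the best $s$-word alteration of the output embeddings by $\widetilde O(Bsr^2)$. This holds although each observation can depend on all $dr$ parameters and the information matrix can be arbitrarily ill-conditioned.

The proof has three ideas.

1. The curvature of a softmax comes from *pairs* of competing words. Sampling these pairs by leverage produces a graph in which every subgraph is sparse. Its edges can therefore be oriented so that each word is the tail of only $\widetilde O(r)$ of them.
2. We split the edges entering each word into dyadic blocks. Altering $s$ words then disturbs only $\widetilde O(sr)$ blocks, however frequent those words are. This gives a representation that is both sparse and well scaled.
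3. We label the sampled pairs with the algorithm's *own forecasts*. The error in these labels is paid for by a negative term in the regret, so no model of the text is needed.

The algorithm's running time is a polynomial of high degree. Our aim is to determine what efficient transfer can achieve, and we report no experiments.

### 1.1. Other Applications

The result applies to any multinomial logit model with a pre-trained offset.

- **Choice modeling.** A retailer enters a market in which preferences differ for a few products. Our bound allows arbitrary assortments and customer features, including products that are close substitutes.
- **Classification with many labels.** A classifier with frozen features is deployed at a site where a few labels are used differently.

### 1.2. Related Literature

Sparse transfer learning (Bastani 2021, Xu et al. 2021) builds on the LASSO and group LASSO, whose fast rates require compatibility or restricted eigenvalue conditions (Lounici et al. 2011). For general designs, Zhang et al. (2014) give complexity-theoretic evidence that efficient sparse estimators need such conditions. Zhang et al. (2017) prove slow rates for separable penalties, and our Proposition 2 is in the same spirit. The closest positive results are those of Kelner et al. (2021, 2023), who precondition or augment the features. They treat independent Gaussian covariates whose dependency graph has small treewidth or whose covariance has few outlying eigenvalues.

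For arbitrary sequences, efficient multiclass logistic regression has regret logarithmic in $n$ but linear in $dr$ (Foster et al. 2018a, Jézéquel et al. 2021, Agarwal et al. 2022). Group-norm mirror descent is logarithmic in $d$ but has regret of order $\sqrt n$ (Kakade et al. 2012). Sparse online regression with logarithmic dependence on both has used mixtures with no known efficient implementation (Gerchinovitz 2013) or conditions on the design (Kale et al. 2017). To our knowledge, no efficient algorithm was known to be polylogarithmic in both $n$ and $d$ in our setting.

We borrow several tools:

- online leverage sampling (Cohen et al. 2016; see Goranci et al. 2026 for adaptive streams);
- greedy load balancing (Azar et al. 1995);
- the multiwavelet idea of differencing local regressions (Alpert 1993);
- the potential of Pinelis (1994);
- context-tree weighting (Willems et al. 1995).

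Our forecasts use defensive forecasting (Vovk et al. 2005) in a randomized form related to Foster and Hart (2021). The view of regret bounds as supermartingale certificates is due to Foster et al. (2018b).

## 2. Problem Formulation

We describe the model (§2.1), the transfer learning goal (§2.2), and our algorithm (§2.3).

**Notation.** We identify $\mathbb R^{d\times r}$ with $\mathbb R^{dr}$ and write $\|\cdot\|$ for the Euclidean norm. Row $j$ of $\Delta$ is $\Delta_j$, the $j$th basis vector is $e_j$, and $[d]=\{1,\dots,d\}$. The map $\mathrm{clip}$ projects onto $[-2B,2B]$. The letters $C,c$ without subscripts denote positive absolute constants, and $\widetilde O$ hides powers of $\ell=\log(ndrB)$. Throughout, $n,d\ge2$ and $B\ge1$.

### 2.1. Softmax Language Models

In round $t\in[n]$, the pre-trained model reads a context. It produces a hidden state $h_t\in\mathbb R^r$ and a positive probability vector $q_t$ on a set $\mathcal Y_t\subseteq[d]$ of candidate words. Put $x_t(w)=e_wh_t^T$. Adding $\Delta\in\mathbb R^{d\times r}$ to the output embeddings changes the prediction to

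$$p_t^\Delta(w)\propto q_t(w)\exp\langle x_t(w),\Delta\rangle,\qquad w\in\mathcal Y_t. \tag{1}$$

The network that produces $q_t$ and $h_t$ is frozen and otherwise arbitrary. We use only the following property of the features, which for language models is the normalization $\|h_t\|\le1$.

**Assumption 1.** Each $x_t(w)$ has at most one nonzero row, and $\|x_t(w)\|\le1$.

### 2.2. Transfer Learning

After seeing $(q_t,x_t)$, the learner issues a distribution $p_t$ and observes $y_t\in\mathcal Y_t$. Let $\mathcal D(s,B)$ be the set of matrices with at most $s$ nonzero rows, each of norm at most $B$. The regret against $\Delta\in\mathcal D(s,B)$ is

$$\mathrm{Reg}(\Delta)=\sum_{t=1}^n\log\frac{p_t^\Delta(y_t)}{p_t(y_t)}.$$

We measure prediction error because $\Delta$ need not be identifiable without a compatibility condition. As in Foster et al. (2018a), the forecast $p_t$ need not have the form (1).

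### 2.3. Estimation Procedure

The algorithm uses the following constants, none of which depends on $s$:

$$L=\lceil\log_2n\rceil,\quad \kappa=\frac1{4ndB},\quad F=6r\log\Big(1+\frac{4n^2}{\kappa^2}\Big),\quad Z_0=2dB+6B(L+2)n^{3/2},$$

$$A=Z_0\sqrt F,\quad \delta=\frac1{9ndA},\quad \Lambda=\sqrt F\Big(8+\log\frac1\delta\Big),\quad \lambda=96B(L+2)\Lambda .$$

Its forecasts have the form $p_t\propto q_te^{z_t}$. Steps 1 and 2 describe the record updated at the end of each round. Steps 3 and 4 describe how the record from earlier rounds determines $z_t$.

**Step 1: Sample and label a pair.** Some rounds $u$ are *kept*, and each contributes a vector $\rho_u\in\mathbb R^{dr}$. Let

$$H_t=4I+\sum_{u<t\text{ kept}}\rho_u\rho_u^T .$$

At the end of round $t$, draw $a,b\sim p_t$ independently and set

$$\xi=x_t(a)-x_t(b),\qquad \zeta=\mathrm{clip}\big(z_t(a)-z_t(b)\big),\qquad \tau=\xi^TH_t^{-1}\xi\le1 .$$

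If $\tau\ge1/n$, keep the round with probability $\tau$. Otherwise discard it. A kept round stores the vector $\rho_t=\xi/\sqrt\tau$ and the label $\hat\theta_t=\zeta/\sqrt\tau$. Thus

$$\rho_t^TH_t^{-1}\rho_t=1,\qquad \|\rho_t\|^2\le4n. \tag{2}$$

If $\rho_t$ has two nonzero rows, its *tail* is whichever of the two words has been a tail fewer times, with ties broken by index. The other word is its *head*. If it has one nonzero row, that word is its head and there is no tail. Let $\alpha_t\in\mathbb R^r$ be the head row of $\rho_t$.

**Step 2: Form blocks.** Each word has a list of $2^L$ slots, filled in order by the kept rounds with that head. For $0\le l\le L$, a *block* of level $l$ is a dyadic interval of $2^l$ slots. Each whole list also forms an additional *top* block, of level $L+1$. There are at most $4nd$ blocks, and each kept round lies in $L+2$ of them.

Let $u$ lie in a block $k$ of level $l\le L$. Put $C_{l,u}=\kappa^2I+\sum_{v\in k,\,v\le u}\alpha_v\alpha_v^T$, and define the ridge regression weights

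$$f_{l,u}=\Big(\sum_{v\in k,\,v\le u}(\alpha_v^TC_{l,u}^{-1}\alpha_u)\,e_v,\ \ \kappa\,C_{l,u}^{-1}\alpha_u\Big)\in\mathbb R^n\times\mathbb R^r .$$

Set $f_{-1,u}=(e_u,0)$ and $f_{L+1,u}=0$. For a block $k$ of any level $l$, define

$$g_{k,u}=f_{l-1,u}-f_{l,u}\quad(u\in k),\qquad D_t^k=\sum_{u\in k,\,u<t}g_{k,u}\,\rho_u^T .$$

**Step 3: Threshold.** For numbers $\vartheta_u$ indexed by kept rounds, write $\vartheta^{k,t}=(\sum_{u\in k,\,u<t}\vartheta_ue_u,\,0)$. Let $\mathcal N_t^k=\{0\}$ for a top block. For any other block, let

$$\mathcal N_t^k=\Big\{\Big(\sum_{u\in k,\,u<t}(\alpha_u^T\beta)\,e_u,\ \kappa\beta\Big):\beta\in\mathbb R^r\Big\}.$$

Block $k$ is *open* in round $t$ if $\mathrm{dist}(\hat\theta^{k,t},\mathcal N_t^k)>\lambda$, and *closed* otherwise. So a top block opens when its labels are far from zero. Any other block opens when a change to its head word alone cannot explain its labels. The current estimate is

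$$\widehat\Delta_t=H_t^{-1}\sum_{k\text{ open}}(D_t^k)^T\hat\theta^{k,t}.$$

**Step 4: Forecast.** We maintain at most $9nd$ *tests*.

- Each block $k$ has two tests, both with matrix $D_t^k$. One is active when $k$ is open, and the other when $k$ is closed.
- Each word $j$ has one test, always active, whose matrix is the map $\Delta\mapsto2\Delta_j$.

Let $\gamma_t=x_t(y_t)-\mathbb E_{w\sim p_t}x_t(w)$. Test $i$, with matrix $D_t^i$, starts from $G_1^i=0$ and $W_1^i=0$ and updates

$$G_{t+1}^i=G_t^i+\mathbf 1\{i\text{ active}\}\,D_t^iH_t^{-1}\gamma_t,\qquad W_{t+1}^i=W_t^i+\mathbf 1\{t\text{ kept}\}\,\|D_t^iH_t^{-1}\rho_t\|^2 .$$

Define

$$M_t^i=\cosh\Big(\frac{\|G_t^i\|}{\sqrt F}\Big)\exp\Big(-\frac{W_t^i}F-\frac{t-1}n\Big),\qquad \Psi_t=A\log\Big(1+\delta\sum_iM_t^i\Big).$$

Let $\Phi_t(z,y)$ be the expectation of $\Psi_{t+1}-\Psi_t$ over the draws in Step 1, if the round were played with $z_t=z$ and $y_t=y$. This is a sum of at most $2d^2$ explicit terms.

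Set $\eta=1/(64nA^2)$ and $N_t=\lceil 2n\eta^{-1}\log(2/\min_wq_t(w))\rceil$. Starting from $z^1=0$, iterate

$$z^{m+1}(y)=(1-\eta)z^m(y)+\eta\big(\langle x_t(y),\widehat\Delta_t\rangle+\Phi_t(z^m,y)\big),\qquad y\in\mathcal Y_t. \tag{3}$$

Choose $z_t$ uniformly from $z^1,\dots,z^{N_t}$.

## 3. Group-Sparse Transfer Learning

We state the main result (§3.1), examine its optimality (§3.2), and extend it to skip-gram (§3.3). Running times count arithmetic operations and evaluations of elementary functions.

### 3.1. Main Result

**Theorem 1.** *Fix any sequence $(q_t,x_t,y_t)$ of at most $n$ rounds satisfying Assumption 1. For every $s\ge1$ and every $\Delta\in\mathcal D(s,B)$, the algorithm of §2.3 satisfies*

$$\mathbb E\,\mathrm{Reg}(\Delta)\le C\,B\,s\,r^2\,\ell^7,$$

*where the expectation is over the algorithm's randomness. Its running time is polynomial in $n$, $d$, $r$, $B$ and $\log(1/\min_{t,w}q_t(w))$.*

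The proof is in Appendix A. The comparator $\Delta$ may be chosen after seeing the entire text. The pre-trained model may be inaccurate, since we compete with its best sparse correction. The theorem also has two statistical consequences.

**Corollary 1.** *Let $\varepsilon_n=CBsr^2\ell^7/n$.*

*(i) Suppose $(q_t,x_t)$ is any function of the preceding text, and $y_t$ is drawn from $p_t^{\Delta^*}$ for some $\Delta^*\in\mathcal D(s,B)$. Then $\frac1n\sum_t\mathbb E\,\mathrm{KL}(p_t^{\Delta^*}\|p_t)\le\varepsilon_n$.*

*(ii) Suppose the triples $(q_t,x_t,y_t)$ are i.i.d. from any distribution. Then a polynomial-time predictor has expected test log-loss within $\varepsilon_n$ of the best in $\mathcal D(s,B)$.*

Part (i) applies to a single document and requires neither stationarity nor mixing. Part (ii) requires no model for the data.

### 3.2. Optimality

The dependence on $s$ in Theorem 1 cannot be improved.

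**Proposition 1.** *Let $s<d$ and $n\ge sr^2$. For every forecaster, there are a sequence and a matrix $\Delta\in\mathcal D(s,1)$ with $\mathbb E\,\mathrm{Reg}(\Delta)\ge c\,sr$.*

For constant $B$, this leaves a gap of one factor of $r$, up to logarithms. That factor is needed only for contexts in which altered words carry substantial probability. Call round $t$ *crowded* for $\Delta$ if $p_t^\Delta$ gives mass more than $1/4$ to the set $\{w:\langle x_t(w),\Delta\rangle\ne0\}$. Let $n_\Delta$ be the number of crowded rounds.

**Theorem 2.** *In the setting of Theorem 1, a polynomial-time variant of the algorithm satisfies*

$$\mathbb E\,\mathrm{Reg}(\Delta)\le C\,B^2\,s\,r\,\ell^4+n_\Delta/32 .$$

Both proofs are in Appendix B. The instance in Proposition 1 has no crowded rounds, so for constant $B$ the first term is optimal up to logarithms. A Bayesian average of the two algorithms attains the smaller of their bounds, plus $\log2$.

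### 3.3. Transfer Learning with Skip-Gram

In the skip-gram model (Mikolov et al. 2013), a word has both an input and an output embedding. The probability of $w$ given the context word $j$ is

$$P_{U,V}(w\mid j)\propto\exp\langle U_j,V_w\rangle .$$

The loss is nonconvex when both embeddings change. The tied case $U=V$ is the softmax counterpart of the factorization $UU^T$ studied by Xu et al. (2021).

**Theorem 3.** *Let the pre-trained matrices $U^0,V^0$ have rows of norm at most $R$, where $R\ge1$. There is an algorithm, with running time polynomial in $n,d,r,R$, that has the following property. Fix any $n$ context–word pairs, and any $U,V$ that have rows of norm at most $R$ and agree with $U^0,V^0$ outside $s\ge1$ words. Then its expected regret against $P_{U,V}$ is at most*

$$C\,R^2s^2r^2\log^8(ndrR).$$

The proof is in Appendix C. The guarantee holds against the global optimum of the nonconvex problem, with no condition on its landscape.

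## 4. Comparing Error Bounds

### 4.1. Group LASSO Estimator

The direct analog of the estimator of Xu et al. (2021) in model (1) is

$$\widehat\Delta^{\omega}\in\arg\min_\Delta\ -\sum_{t}\log p_t^\Delta(y_t)+\omega\sum_j\|\Delta_j\| .$$

For this estimator, the compatibility condition cannot be dropped.

**Proposition 2.** *For infinitely many $n$, there is a well-specified instance with $r=B=1$, $s=2$ and $d\le n$ for which the following holds with probability tending to one. Simultaneously for all $\omega\ge0$ and all minimizers,*

$$\frac1n\sum_t\mathrm{KL}\big(p_t^{\Delta^*}\,\big\|\,p_t^{\widehat\Delta^\omega}\big)\ge c\,n^{-2/3}.$$

The proof is in Appendix D. All words play symmetric roles in its design, so weighting the penalty by pre-trained word frequencies does not help. On the same instance, Corollary 1 gives $O(\log^7n/n)$.

### 4.2. Comparison of Error Bounds

Table 1 collects the rates. The gold-only entry learns the whole output matrix, taking its rows to have norm at most $B$ (Agarwal et al. 2022). The exhaustive mixture averages over a grid of $\mathcal D(s,B)$.

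| Method | Error per word | Polynomial time |
|---|---|---|
| Proxy only | need not vanish | yes |
| Gold only | $\widetilde O(Bdr/n)$ | yes |
| Group-norm mirror descent | $\widetilde O(Bs/\sqrt n)$ | yes |
| Group LASSO (in-sample, worst case) | $\Omega(n^{-2/3})$ | yes |
| Exhaustive mixture | $\widetilde O(sr/n)$ | no |
| Theorem 1 | $\widetilde O(Bsr^2/n)$ | yes |
| Theorem 2 (no crowded rounds) | $\widetilde O(B^2sr/n)$ | yes |

*Table 1. Prediction error in model (1).*

## 5. Conclusions

For softmax language models, sparsity of the domain shift is enough for efficient transfer at a fast rate. The required amount of domain text is linear in the number of altered output embeddings and polylogarithmic in the vocabulary size.

Three questions remain open. We do not know whether polynomial time permits regret $\widetilde O(sr)$ on all sequences, whether the dependence on $B$ can be made logarithmic, or whether the $s^2$ in Theorem 3 is necessary. A practical version of the algorithm would also be valuable.

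## Appendix A. Error Bound of the Transfer Learning Algorithm

Fix the sequence and $\Delta\in\mathcal D(s,B)$, and let $J$ index the nonzero rows of $\Delta$. Rounds with a single candidate incur no regret, so we may pad the sequence to length $n$. For a kept round $u$, define the true label and its error by

$$\theta_u=\langle\rho_u,\Delta\rangle,\qquad \epsilon_u=\hat\theta_u-\theta_u .$$

Both $|\theta_u|$ and $|\hat\theta_u|$ are at most $2B\sqrt n$. We abbreviate $\vartheta^k=\vartheta^{k,n+1}$ and $\mathrm{KL}_t=\mathrm{KL}(p_t\|p_t^\Delta)$.

The first three lemmas hold for every outcome of the algorithm's randomness.

**Lemma 1.** *Let $\mu=\lceil r\log_2(1+n^2)\rceil$. Each word is the tail of at most $2\mu(1+\log_2d)$ kept rounds.*

*Proof.* Fix $T\subseteq[d]$. Define $H_t'$ like $H_t$, using only the kept vectors whose nonzero rows lie in $T$. Since $H_t'\preceq H_t$, equation (2) gives $\rho_t^T(H_t')^{-1}\rho_t\ge1$. So each such vector at least doubles $\det H_t'$.

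The matrix $H_{n+1}'/4$ is the identity outside $r|T|$ coordinates, and its eigenvalues are at most $1+n^2$. Hence at most $\mu|T|$ kept vectors are supported in $T$.

Let $T_i$ be the set of words that are tails at least $2\mu i$ times in total, so $T_0=[d]$. A word in $T_{i+1}$ was chosen as a tail at least $2\mu$ times after its count reached $2\mu i$. On each such occasion the head's count was also at least $2\mu i$, so the vector is supported in $T_i$. Thus $2\mu|T_{i+1}|\le\mu|T_i|$, and $T_i$ is empty for $i>\log_2d$. ∎

**Lemma 2.** *For every test $i$, round $t$ and vector $x$,*

$$\|D_t^iH_t^{-1}x\|^2\le F\,x^TH_t^{-1}x,\qquad W_{n+1}^i\le6F .$$

*Proof.* Direct calculation gives $\|f_{l,u}\|^2=\alpha_u^TC_{l,u}^{-1}\alpha_u$ for $0\le l\le L$. This is at most the increase in log-determinant caused by adding $\alpha_u\alpha_u^T$. So the sum of $\|f_{l,u}\|^2$ over a block of level $l$ is at most $r\log(1+4n^2/\kappa^2)=F/6$.

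A block of level $1\le l\le L$ contains two blocks of level $l-1$. Therefore

$$\sum_{u\in k}\|g_{k,u}\|^2\le2\Big(\frac{2F}6+\frac F6\Big)=F .$$

At level $0$ the sum is at most $4\le F$. At level $L+1$ it is at most $F/6$.

Fix a test, drop its index, and put $Q_t=\mathrm{tr}(D_tH_t^{-1}D_t^T)$. A discarded round changes neither $D$ nor $H$. A kept round gives $D_{t+1}=D_t+g_t\rho_t^T$. Here $g_t=g_{k,t}$ if the test belongs to a block $k$ containing $t$, and $g_t=0$ otherwise. Word tests have $Q_1=r$ and block tests have $Q_1=0$. In both cases,

$$Q_1+\sum_{t\text{ kept}}\|g_t\|^2\le F .$$

For a kept round, put $\phi_t=D_tH_t^{-1}\rho_t$. By (2), $H_{t+1}^{-1}=H_t^{-1}-\frac12H_t^{-1}\rho_t\rho_t^TH_t^{-1}$. Hence

$$Q_{t+1}=Q_t+2\langle g_t,\phi_t\rangle+\|g_t\|^2-\tfrac12\|\phi_t+g_t\|^2=Q_t+\|g_t\|^2-\tfrac12\|\phi_t-g_t\|^2 .$$

It follows that $Q_t\le F$. Since $Q_t$ is the squared Frobenius norm of $D_tH_t^{-1/2}$, this proves the first claim. Since $Q_{n+1}\ge0$, we also have $\sum\|\phi_t-g_t\|^2\le2F$. Therefore $W_{n+1}=\sum\|\phi_t\|^2\le4F+2F$. ∎

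The next lemma takes the place of the compatibility condition.

**Lemma 3.** *Let $\Gamma=\max_i\|G_{n+1}^i\|$ and $K=s+2s\mu(L+2)(1+\log_2d)$. Then*

$$\sum_t\langle\gamma_t,\Delta-\widehat\Delta_t\rangle\le\Gamma\min\{Z,Z_0\},\qquad Z=2sB+1+2K\lambda+\frac{2(L+2)}\lambda\sum_u\epsilon_u^2 .$$

*Proof.* We use three properties of the blocks.

(a) By telescoping, $\sum_{k\ni u}g_{k,u}=(e_u,0)$.

(b) The first component of $g_{k,u}$ is supported on $\{v\in k:v\le u\}$.

(c) If $u\in k$ and $u<t$, then $g_{k,u}\perp\mathcal N_t^k$. This is trivial for top blocks. For other blocks, $f_{l-1,u}$ and $f_{l,u}$ both have inner product $\alpha_u^T\beta$ with the element of $\mathcal N_t^k$ indexed by $\beta$.

By (a) and (b),

$$H_t\Delta=4\Delta+\sum_{u<t}\rho_u\theta_u=4\Delta+\sum_k(D_t^k)^T\theta^k,\qquad H_t\widehat\Delta_t=\sum_{k\text{ open}}(D_t^k)^T\hat\theta^k .$$

Subtract, take the inner product with $H_t^{-1}\gamma_t$, and sum over $t$. Writing $G^j$, $G^{k,\mathrm{cl}}$ and $G^{k,\mathrm{op}}$ for the final test vectors, we get

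$$\sum_t\langle\gamma_t,\Delta-\widehat\Delta_t\rangle=\sum_j\langle G^j,2\Delta_j\rangle+\sum_k\Big(\langle G^{k,\mathrm{cl}},\theta^k\rangle-\langle G^{k,\mathrm{op}},\epsilon^k\rangle\Big). \tag{4}$$

We have $\sum_k(\|\theta^k\|+\|\epsilon^k\|)\le6B(L+2)n^{3/2}$, so (4) is at most $\Gamma Z_0$.

It remains to bound (4) by $\Gamma Z$. The first sum is at most $2sB\Gamma$. Fix a block $k$, and let $t$ be the last round in which it is closed. Such a round exists because every block is closed in round 1. The vector $G^{k,\mathrm{cl}}$ lies in the span of $\{g_{k,u}:u\in k,\,u<t\}$. By (b) and (c),

$$\langle G^{k,\mathrm{cl}},\theta^k\rangle\le\Gamma\,\mathrm{dist}(\theta^{k,t},\mathcal N_t^k). \tag{5}$$

Call a block *disturbed* if it contains a round whose tail is in $J$, or if it is the top block of a word in $J$. By Lemma 1, at most $K$ blocks are disturbed.

Suppose $k$ is disturbed. Since it is closed in round $t$, the distance in (5) is at most $\lambda+\|\epsilon^k\|$. Its contribution to (4) is therefore at most

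$$\Gamma(\lambda+2\|\epsilon^k\|)\le\Gamma\big(2\lambda+\|\epsilon^k\|^2/\lambda\big).$$

Suppose $k$ is undisturbed and has head $j$. Then $\theta_u=\alpha_u^T\Delta_j$ for all $u\in k$, and $\Delta_j=0$ if $k$ is a top block. Hence $\mathrm{dist}(\theta^{k,t'},\mathcal N_{t'}^k)\le\kappa B$ in every round $t'$. If $k$ never opens, then $G^{k,\mathrm{op}}=0$. If it ever opens, then $\|\epsilon^k\|\ge\lambda-\kappa B\ge\lambda/2$. In both cases its contribution is at most

$$\Gamma\big(\kappa B+2\|\epsilon^k\|^2/\lambda\big).$$

Sum over blocks, using $4nd\kappa B=1$ and $\sum_k\|\epsilon^k\|^2=(L+2)\sum_u\epsilon_u^2$. ∎

**Lemma 4.** $\mathbb E\sum_u\epsilon_u^2\le48B\,\mathbb E\sum_t\mathrm{KL}_t$.

*Proof.* Let $\psi(x)=x+e^{-x}-1$. Taylor's theorem gives $\psi(x)\ge x^2/3$ for $x\le1$, and convexity gives $\psi(x)\ge x/e$ for $x\ge1$. Consequently,

$$\min\{|x|,m\}^2\le m\min\{x^2,|x|\}\le3m\,\psi(x)\qquad\text{for all }m\ge1. \tag{6}$$

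Condition on the past and on $z_t$. Put $\nu=\log(p_t/p_t^\Delta)$, so that $\mathbb E_{p_t}\psi(\nu)=\mathrm{KL}_t$. We have

$$z_t(a)-z_t(b)-\langle\xi,\Delta\rangle=\nu(a)-\nu(b),\qquad |\langle\xi,\Delta\rangle|\le2B .$$

Therefore, by (6),

$$(\zeta-\langle\xi,\Delta\rangle)^2\le\min\{|\nu(a)-\nu(b)|,4B\}^2\le24B\big(\psi(\nu(a))+\psi(\nu(b))\big).$$

The round is kept with probability at most $\tau$. When it is kept, $\epsilon_t^2$ equals the left side divided by $\tau$. Taking expectations and summing over $t$ proves the claim. ∎

**Lemma 5.** *For every $z$, with $p\propto q_te^z$, we have $\mathbb E_{y\sim p}\Phi_t(z,y)\le0$. Moreover, $|\Phi_t(z,y)|\le3A$ for all $y$.*

*Proof.* Fix a test and draw $y\sim p$ independently of Step 1. Put

$$X=\frac{D_tH_t^{-1}\gamma_t}{\sqrt F},\qquad Y=\frac{W_{t+1}-W_t}F,\qquad \sigma^2=\mathbb E\|X\|^2 .$$

Then $X$ and $Y$ are independent, and $\mathbb EX=0$. Lemma 2 and (2) give $\|X\|\le1$ and $0\le Y\le1$. So each $M^i$ changes by a factor in $[e^{-3},e^3]$, which proves the second claim.

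The function $\chi(G)=\cosh\|G\|$ satisfies $\nabla^2\chi\preceq\chi I$ and $\chi(G+vX)\le e^v\chi(G)$ for $v\in[0,1]$. Since $\int_0^1(1-v)e^v\,dv\le1$, Taylor's theorem gives

$$\mathbb E\chi(G+X)\le(1+\sigma^2)\chi(G).$$

Thus the cosh factor in $M_t$ grows in expectation by at most $e^{\sigma^2}$, whether or not the test is active.

Since $a$ and $b$ are independent draws from $p$, we have $\mathbb E\|D_tH_t^{-1}\xi\|^2=2F\sigma^2$. By Lemma 2, pairs with $\tau<1/n$ contribute at most $F/n$ to this expectation. Hence $\mathbb EY\ge2\sigma^2-1/n$, and

$$\mathbb Ee^{-Y}\le1-\tfrac12\mathbb EY\le e^{-\sigma^2+1/(2n)} .$$

Multiplying the two bounds gives $\mathbb EM_{t+1}^i\le M_t^i$. Jensen's inequality now proves the first claim. ∎

Lemma 5 concerns a word drawn from the forecast. The iteration (3) transfers it to an arbitrary word.

**Lemma 6.** *For every past and every $y_t$,*

$$\mathbb E\Big[\mathbb E_{p_t}z_t-z_t(y_t)+\langle\gamma_t,\widehat\Delta_t\rangle+\Psi_{t+1}-\Psi_t\Big]\le\frac1n .$$

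*Proof.* By Lemma 2, $\|\widehat\Delta_t\|\le\sqrt F\sum_k\|\hat\theta^{k,t}\|\le A$. Lemma 5 and (3) then give $|z^m(y)|\le4A$ by induction. Define

$$S^m(y)=\langle x_t(y),\widehat\Delta_t\rangle+\Phi_t(z^m,y)-z^m(y).$$

Then $|S^m|\le8A$ and $z^{m+1}=z^m+\eta S^m$. Let $p^m\propto q_te^{z^m}$. With all sums over $m\le N_t$, Hoeffding's lemma gives

$$\log q_t(y_t)+\eta\sum_mS^m(y_t)\le\log\mathbb E_{q_t}e^{z^{N_t+1}}=\sum_m\log\mathbb E_{p^m}e^{\eta S^m}\le\eta\sum_m\mathbb E_{p^m}S^m+32N_t\eta^2A^2 .$$

By the choice of $\eta$ and $N_t$, the average of $S^m(y_t)-\mathbb E_{p^m}S^m$ is at most $1/n$. Given $z_t=z^m$, the expectation in the lemma equals

$$S^m(y_t)-\mathbb E_{p^m}S^m+\mathbb E_{y\sim p^m}\Phi_t(z^m,y).$$

The last term is nonpositive by Lemma 5. ∎

*Proof of Theorem 1.* The function $\log(p_t/p_t^\Delta)$ differs from $z_t-\langle x_t,\Delta\rangle$ by a constant, and its mean under $p_t$ is $\mathrm{KL}_t$. Therefore

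$$\mathrm{Reg}(\Delta)=\sum_t\Big(\mathbb E_{p_t}z_t-z_t(y_t)+\langle\gamma_t,\widehat\Delta_t\rangle\Big)+\sum_t\langle\gamma_t,\Delta-\widehat\Delta_t\rangle-\sum_t\mathrm{KL}_t .$$

By Lemma 2, $M_{n+1}^i\ge\exp(\|G_{n+1}^i\|/\sqrt F-8)$. Also $\log M_{n+1}^i\le\log(1/\delta)+\Psi_{n+1}/A$. Together these give $\Gamma\le\Lambda+\Psi_{n+1}/Z_0$. So by Lemma 3, the second sum is at most $\Lambda Z+\Psi_{n+1}$.

By Lemma 6, the first sum plus $\Psi_{n+1}$ has expectation at most $1+\Psi_1\le2$. Hence

$$\mathbb E\,\mathrm{Reg}(\Delta)\le2+\Lambda(2sB+1+2K\lambda)+\frac{2(L+2)\Lambda}\lambda\,\mathbb E\sum_u\epsilon_u^2-\mathbb E\sum_t\mathrm{KL}_t . \tag{7}$$

By Lemma 4 and the choice of $\lambda$, the last two terms sum to at most zero. Finally, $\Lambda^2=O(r\ell^3)$, $K=O(sr\ell^3)$ and $\lambda=O(B\ell\Lambda)$, which gives the stated bound.

The number of tests, the dimensions of their matrices, and $N_t$ are all polynomial in the stated parameters. This gives the running time. ∎

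*Proof of Corollary 1.* In both parts the data are independent of the algorithm's randomness, so Theorem 1 applies conditionally on the data. In (i), the expected regret in round $t$ is $\mathbb E\,\mathrm{KL}(p_t^{\Delta^*}\|p_t)$. In (ii), choose $t\in[n]$ uniformly, run the algorithm on the first $t-1$ examples, and forecast on the test context. The expected excess loss over any fixed $\Delta$ is $\mathbb E\,\mathrm{Reg}(\Delta)/n$. ∎

## Appendix B. Optimality

*Proof of Proposition 1.* For each $j\le s$ and $i\le r$, play $r$ rounds with $\mathcal Y_t=\{j,d\}$, $q_t(j)=1/20$ and $h_t=e_i$. In the remaining rounds let $\mathcal Y_t=\{d\}$. Draw the entries of the first $s$ rows of $\Delta$ independently and uniformly from $\{0,r^{-1/2}\}$. Set the other rows to zero, and draw $y_t\sim p_t^\Delta$. No round is crowded, since $e/(19+e)<1/4$.

The expected regret of any forecaster is at least the mutual information between $\Delta$ and the outcomes. This is a sum of $sr$ equal terms. Each term concerns $r$ Bernoulli trials whose two possible means differ by at least $c/\sqrt r$. The two product laws have Hellinger affinity bounded away from one, so their total variation distance is bounded away from zero. By Pinsker's inequality, each term is at least a positive constant. Some realization of $\Delta$ and the outcomes attains at least the average regret. ∎

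*Proof of Theorem 2.* Set $\lambda=1024B^2(L+2)\Lambda$. In Step 1, draw only $a\sim p_t$ and use

$$\xi=2x_t(a),\qquad \zeta=\mathrm{clip}\big(2(z_t(a)-\bar z)\big),$$

where $\bar z$ is a median of $z_t$ under $p_t$.

There are now no tails, so Lemma 3 holds with $K=s$. Lemmas 2, 5 and 6 still hold, because $\|\xi\|\le2$ and $\mathbb E\|D_tH_t^{-1}\xi\|^2\ge4F\sigma^2$. Hence (7) holds, and only Lemma 4 must be replaced.

Write $z_t(w)-\bar z=\langle x_t(w),\Delta\rangle+\nu(w)-\bar\nu$, where $\nu=\log(p_t/p_t^\Delta)$ and $\bar\nu$ is a constant. Let $\mathcal E=\mathbb E_a(\zeta-\langle\xi,\Delta\rangle)^2$. We always have $\mathcal E\le16B^2$. By (6), we also have

$$\mathcal E\le4\,\mathbb E_a\min\{|\nu(a)-\bar\nu|,2B\}^2\le48B\big(\mathrm{KL}_t+\psi(\bar\nu)\big).$$

Suppose the round is not crowded, and let $S=\{w:\langle x_t(w),\Delta\rangle\ne0\}$.

- If $p_t(S)\ge3/8$, Pinsker's inequality gives $\mathrm{KL}_t\ge1/32$. So $\mathcal E\le512B^2\,\mathrm{KL}_t$.
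- If $p_t(S)<3/8$, the sets $\{w\notin S:\nu(w)\ge\bar\nu\}$ and $\{w\notin S:\nu(w)\le\bar\nu\}$ each have $p_t$-mass at least $1/8$. On one of them $\psi(\nu)\ge\psi(\bar\nu)$. So $\psi(\bar\nu)\le8\,\mathrm{KL}_t$ and $\mathcal E\le432B\,\mathrm{KL}_t$.

Therefore $\mathbb E\sum_u\epsilon_u^2\le512B^2\,\mathbb E\sum_t\mathrm{KL}_t+16B^2n_\Delta$. Substituting in (7) proves the theorem. ∎

## Appendix C. Error Bound for Skip-Gram

*Proof of Theorem 3.* Let $J$ be the set of altered words, and let $j_t$ be the context word in round $t$. Fix a balanced binary tree with leaves $[d]$. Identify each node $I$ with its set of leaves, and write $I',I''$ for its children.

We run three families of forecasters. The first two use the algorithm of Theorem 1 with $B=2R^2$. Each symbol below denotes the total probability that the forecaster has assigned to its outcomes so far.

1. $E_I$ handles the rounds with $j_t\in I$, using $q_t=P_{U^0,V^0}(\cdot\mid j_t)$ and $h_t=U^0_{j_t}/R$. If $I\cap J=\emptyset$, the comparator on these rounds is (1) with $\Delta=R(V-V^0)\in\mathcal D(s,B)$.

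2. $E_{j,I}$ handles the rounds with $j_t=j$ and $y_t\in I$, using $\mathcal Y_t=I$, uniform $q_t$, and $x_t(w)=e_1(V^0_w)^T/R$. If $I\cap J=\emptyset$, the comparator conditioned on $I$ is (1) with $\Delta=Re_1U_j^T\in\mathcal D(1,B)$. The inputs are the same in every round, so the next forecast is available before we learn whether $y_t\in I$.

3. $\mathrm{Lap}_{j,I}$ handles the same rounds as $E_{j,I}$. It predicts which child of $I$ contains $y_t$ by Laplace's add-one rule. Its regret against any fixed Bernoulli law is at most $\log(n+1)$.

Define recursively

$$P_{j,\{w\}}=1,\qquad P_{j,I}=\tfrac12E_{j,I}+\tfrac12\,\mathrm{Lap}_{j,I}\,P_{j,I'}P_{j,I''},$$

$$P_{\{j\}}=\tfrac12E_{\{j\}}+\tfrac12P_{j,[d]},\qquad P_I=\tfrac12E_I+\tfrac12P_{I'}P_{I''}.$$

By induction, summing each quantity over its next outcome returns its previous value. So the ratios of successive values of $P_{[d]}$ define a forecaster. It runs in polynomial time, since there are $O(d^2)$ components and $\log(1/q_t(w))\le2R^2+\log d$.

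To bound $P_{[d]}$ from below, keep the second term of each recursion at nodes that meet $J$, and the first term at nodes that do not. This visits $O(s\log d)$ context nodes. For each $j\in J$, it also visits $O(s\log d)$ output nodes. The comparator's likelihood factors over the same nodes.

Each visited node costs at most $\log2$ for its mixture weight. By Theorem 1, each context node costs a further $O(R^2sr^2\ell^7)$ in expectation. Each output node costs a further $O(R^2r^2\ell^7)$. The total is $O(R^2s^2r^2\ell^8)$. ∎

## Appendix D. Error Bound of the Group LASSO Estimator

*Proof of Proposition 2.* Take $h_t=1$ and $N$ groups of four words $a_i,b_i,a_i',b_i'$. Each round offers two candidates, each with pre-trained probability $1/2$.

- The pairs $\{a_i,b_i\}$ and $\{a_i',b_i'\}$ are each offered $N^2$ times.
- The pairs $\{a_i,a_i'\}$ and $\{b_i,b_i'\}$ are each offered $N$ times.

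Thus $n=2N^2(N+1)$. Let $\Delta^*$ equal one at $a_1,b_1$ and zero elsewhere. It suffices to show that the total divergence is at least $cN$. The derivative of the loss with respect to $\Delta_w$ is $\sum_t(p_t^\Delta(w)-\mathbf 1\{y_t=w\})$.

*Case $\omega\le N$.* For $i\ge2$, let $Y_i$ count the rounds in which $a_i$ is chosen over $b_i$, and let $\hat p_i$ be the fitted probability of this choice. Stationarity at $a_i$ gives

$$|N^2\hat p_i-Y_i|\le N+\omega\le2N .$$

The $Y_i$ are independent $\mathrm{Binomial}(N^2,1/2)$ variables. By the central limit theorem, each satisfies $|Y_i-N^2/2|\ge3N$ with probability bounded away from zero for large $N$. So with probability tending to one, at least $cN$ of them do. This event does not depend on $\omega$. Each such group has $|\hat p_i-1/2|\ge1/N$, and by Pinsker's inequality contributes at least $2$ to the total divergence.

*Case $\omega>N$.* Write $a,b,a',b'$ for the fitted values in group 1. Suppose that

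$$|a-b|\le\tfrac18,\qquad |a'-b'|\le\tfrac18,\qquad a-a'\ge\tfrac12 .$$

Then either $a\ge1/4$, so that $a$ and $b$ are both positive, or $a'\le-1/4$, so that $a'$ and $b'$ are both negative. Add the stationarity equations of these two words. Their $N^2$ common rounds cancel, leaving $2\omega\le2N$, a contradiction.

So one of the three inequalities fails. Some pair that is offered at least $N$ times then has logit error at least $1/8$, while its true logit lies in $[0,1]$. This pair contributes at least $cN$ to the total divergence. ∎
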